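# Sharp Constants for Randomized Nonlinear Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized nonlinear PCA replaces an $n\times n$ kernel matrix $K$ by an average $\hat K$ of $m$ random rank-one matrices. The matrix Bernstein inequality bounds $\mathbb E\|\hat K-K\|$, but can overestimate it by a factor $\sqrt{\log n}$.

We show that, for every kernel and dataset, this error lies between $\max(F,D)$ and $(\sqrt F+\sqrt D)^2$, up to a remainder. Here $F$ and $D$ are determined by the fourth moments of one feature. When either dominates the other and the remainder, this gives the error with its exact leading constant, whether or not a logarithm is present. We evaluate the constant for a narrow Gaussian kernel on Gaussian data.

For randomized nonlinear CCA, we show that the published bound is false and prove the optimal worst-case rate.

## 1 Introduction

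Kernel PCA and kernel CCA extract nonlinear structure from the spectra of kernel matrices. Lopez-Paz et al. (2014) made them scalable by running linear PCA and CCA on the random Fourier features of Rahimi & Recht (2007). The resulting methods are called RPCA and RCCA. Their guarantee for RPCA (their Theorem 3) is
$$\mathbb E\|\hat K-K\|\le\sqrt{\frac{3n^2\log n}{m}}+\frac{2n\log n}{m}.\tag{1}$$

Later inequalities improve (1), but leave open what the error is on a given dataset. The answer is not a function of $K$. Section 5 gives two instances with $K=I$ whose errors are asymptotic to $2\sqrt{n/m}$ and $\sqrt{3n\log n/m}$.

Our main result, Theorem 2, separates two sources of error. The first, $F$, comes from all directions together and has order $\sqrt{n\|K\|/m}$. The second, $D$, is the largest fluctuation among many orthogonal directions. For every $\varepsilon\in(0,1)$,
$$(1-\varepsilon)\max(F,D)-C_\varepsilon\rho\le\mathbb E\|\hat K-K\|\le(1+\varepsilon)(\sqrt F+\sqrt D)^2+C_\varepsilon\rho .$$
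The remainder $\rho$ is the fluctuation scale of a single direction, plus a term of the same order as the last one in (1). When $F$ and $D$ are comparable, the leading terms differ by a factor of at most four, and we do not determine the constant.

The main tool is a Bernstein inequality for rank-one sums in which $\sqrt{2\log 2n}$ multiplies only the single-direction scale (Theorem 1). We also correct the rate of RCCA (Theorem 3) and work out an exact constant (Theorem 4).

### 1.1 Related Work

Intrinsic-dimension inequalities (Tropp, 2015; Minsker, 2017) improve the leading term of (1) to order $\sqrt{n\|K\|\log(2n/\|K\|)/m}$. Avron et al. (2017) give a regularized version. Tikhomirov (2018) and Abdalla & Zhivotovskiy (2022) obtain logarithm-free rates, up to constants, when the marginals have bounded moments of order above four.

The closest work concerns intrinsic freeness. Bandeira et al. (2023) and Brailovskaya & van Handel (2024) bound the error by the norm of a free model, essentially our $F$, plus corrections. Bandeira et al. (2026) obtain such bounds from operators on Fock spaces and a variational bound related to the formula of Lehner (1999). Our Lemma 2 belongs to that framework. Tropp (2026) compares an independent sum with its Gaussian model. To our knowledge, none of these results evaluates the error when it is much larger than $F$.

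Results for that regime concern particular models. For Gaussian matrices with independent entries, Bandeira & van Handel (2016) and Latała et al. (2018) find the norm up to constants. Sen & Virág (2013) find the exact constant for random Toeplitz matrices. Some structure is necessary, since the analogue of Theorem 1(a) fails for general Gaussian matrices (Bandeira et al., 2023). We use only that the summands are i.i.d., bounded and of rank one.

## 2 Random Nonlinear Features

Consider data $x_1,\dots,x_n$ and a real, continuous, shift-invariant kernel equal to one on the diagonal. Draw $w$ from its spectral measure and $b$ uniformly from $[0,2\pi]$, and put
$$z=\big(\sqrt2\cos(w^Tx_j+b)\big)_{j\le n}.$$
The factor $\sqrt2$, omitted by Lopez-Paz et al., is needed for $\mathbb Ezz^T=K$. Let $y_1,\dots,y_m$ be independent copies of $y=z/\sqrt m$, and write
$$\hat K=\sum_iy_iy_i^T,\qquad \Delta_i=y_iy_i^T-\frac Km,\qquad\Delta=\hat K-K,\qquad\mu=\mathbb E\|\Delta\|.$$

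Section 3 applies to any random vector $y$ with $|y|^2\le L$ and $K=m\mathbb Eyy^T\ne0$. Note that $\|\Delta_i\|\le L$. For Fourier features we take $L=2n/m$. Constants $c,C$ depend only on their subscripts.

### 2.1 Fourth Moments and Kernel Matrices

Define
$$\Phi(M)=m\,\mathbb E[(y^TMy)\,yy^T],\qquad[a,b]=\big(m\,\mathbb E\langle y,a\rangle^2\langle y,b\rangle^2\big)^{1/2},$$
$$\sigma^2=\|\Phi(I)\|,\qquad v_k=\min_{\dim V<k}\ \max_{a\perp V,\ |a|=1}[a,a],\qquad v=v_1 .$$
The bracket is a seminorm in each argument, and $[a,b]^2\le[a,a][b,b]$. The quantities in the main theorem are
$$F=\inf_{Z\succ0}\|Z^{-1}+\Phi(Z)\|,\qquad D=\max_{k\le n}v_k\sqrt{2\log k},\qquad\rho=v+L\log2n .$$
The expression for $F$ is Lehner's formula, which we use only as a definition.

The map $\Phi$ preserves the semidefinite order. For $M\succeq0$,
$$\Phi(M)\preceq v^2\operatorname{tr}(M)I,\qquad\operatorname{tr}\Phi(M)\le\sigma^2\operatorname{tr}M .$$
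Moreover,
$$\|K\|/\sqrt m\le v\le\sigma\le F\le2\sigma.\tag{2}$$
The first two inequalities follow from Jensen and Cauchy–Schwarz. For the third, $Z^{-1}+\Phi(Z)\preceq tI$ implies $Z\succeq I/t$, hence $\Phi(I)\preceq t^2I$. For the fourth, take $Z=I/\sigma$.

For Fourier features put $\hat a(w)=\sum_ja_je^{\mathrm iw^Tx_j}$. Averaging over the phase gives
$$\mathbb E_b\langle z,a\rangle^2=|\hat a|^2,\qquad\mathbb E_b\langle z,a\rangle^4=\tfrac32|\hat a|^4,\qquad\tfrac12|\hat a|^2\le\mathbb E_b\,z_j^2\langle z,a\rangle^2\le\tfrac32|\hat a|^2.\tag{3}$$
Thus $\sigma^2$ lies between $n\|K\|/(2m)$ and $3n\|K\|/(2m)$.

Finally, $\|\Delta\|$ is the supremum over unit $a$ of $|\sum_ia^T\Delta_ia|$. These sums have terms bounded by $L$ and variance at most $v^2$. The concentration inequality of Talagrand (1996) therefore gives, for every $k\ge1$,
$$\big(\mathbb E\,\big|\|\Delta\|-\mu\big|^k\big)^{1/k}\le C_k\big(v+L+\sqrt{L\mu}\big).\tag{4}$$

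## 3 Principal Component Analysis (PCA)

RPCA uses the eigensystem of $\hat K$ in place of that of $K$. We first prove a concentration inequality for $\Delta$, and then use it to find $\mu$.

### 3.1 A Bernstein Inequality for Rank-One Sums

The first lemma dominates a Gram matrix by a diagonal one. Its weights are a regularized form of radial isotropic position (Forster, 2002). What matters is that the matrix defining the weight of $y_i$ does not depend on $y_i$.

**Lemma 1.** *Let $H\succ0$ and $\kappa>0$. To each finite family $(y_i)_{i\in S}$ one can measurably assign $M_S\succeq0$, with $\operatorname{tr}(HM_S)\le|S|$, so that for all real $c_i$,*
$$\Big|H^{-1/2}\sum_{i\in S}c_iy_i\Big|^2\le\sum_{i\in S}c_i^2\;y_i^T\big[(1+\kappa^{-1})H^{-1}+(1+\kappa)M_{S\setminus i}\big]y_i .$$

*Proof.* Replacing $y_i$ by $H^{-1/2}y_i$, we may assume $H=I$. Discard zero vectors. The function
$$J_S(W)=\operatorname{tr}W-\log\det W-\kappa\sum_{i\in S}\log(y_i^TWy_i)$$
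is strictly convex on $W\succ0$, and diverges at the boundary and at infinity. Its unique minimizer $W_S$ is continuous in the nonzero vectors and satisfies
$$\sum_{i\in S}\frac{y_iy_i^T}{d_i}=I-W_S^{-1},\qquad d_i=\frac{y_i^TW_Sy_i}{\kappa}.$$
Hence $W_S\succeq I$. Multiplying by $W_S$ and taking traces shows that $M_S=(W_S-I)/\kappa$ has trace $|S|$. Since $\sum y_iy_i^T/d_i\preceq I$, we also have $|\sum c_iy_i|^2\le\sum d_ic_i^2$.

Put $W=W_S$ and $W'=W_{S\setminus i}$. It remains to show that $t=y_i^TWy_i/y_i^TW'y_i$ is at most $1+\kappa$. The gradient of $J_{S\setminus i}$ vanishes at $W'$ and equals $\kappa y_iy_i^T/y_i^TWy_i$ at $W$. Every term of $J_{S\setminus i}$ is convex, so keeping only the determinant term gives
$$\kappa\frac{t-1}{t}=\langle\nabla J_{S\setminus i}(W)-\nabla J_{S\setminus i}(W'),\,W-W'\rangle\ge\sum_j\frac{(\lambda_j-1)^2}{\lambda_j},$$
where $\lambda_j$ are the eigenvalues of $W'^{-1}W$. The largest is at least $t$. If $t>1$, the right side is therefore at least $(t-1)^2/t$, and $t\le1+\kappa$. ∎

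We now let $\Delta$ act by multiplication on square-integrable $\mathbb R^n$-valued functions of $(y_1,\dots,y_m)$. Let $\mathbb E_i$ integrate out $y_i$. These are commuting orthogonal projections, and they give the orthogonal Hoeffding decomposition
$$f=\sum_Sf_S,\qquad f_S=\prod_{i\in S}(1-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,f .$$
The degree operator $\mathcal N=\sum_i(1-\mathbb E_i)$ multiplies $f_S$ by $|S|$. Since $\Delta_i$ is centered, $\Delta=U+U^*+T$, where
$$U=\sum_i(1-\mathbb E_i)\,y_iy_i^T\,\mathbb E_i,\qquad T=\sum_i(1-\mathbb E_i)\,\Delta_i\,(1-\mathbb E_i).$$
The operator $U$ raises the degree by one. The operator $T$ preserves it, and $\pm T\preceq L\mathcal N$. All these operators are bounded.

**Lemma 2.** *Suppose $\Phi(M)\preceq\operatorname{tr}(M)\Gamma$ for all $M\succeq0$. Then*
$$\pm(U+U^*)\preceq A+\beta\mathcal N+G/\beta\qquad\text{for all }\beta>0\tag{5}$$
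*holds with either of the following choices:*

1. *$A=2\sigma I$ and $G=\Gamma$;*
2. *$A=(Z^{-1}+\Phi(Z))/\sqrt{1-s}$ and $G=\Gamma/s$, for any $Z\succ0$ and $s\in(0,1)$.*

*Proof.* We have $\langle f,Uf\rangle=\sum_S\mathbb E\langle f_S,g_S\rangle$ with $g_S=\sum_{i\in S}\langle y_i,f_{S\setminus i}\rangle y_i$. Take deterministic $H_q\succ0$ and $\kappa_q>0$. For $|S|=q$,
$$2|\langle f_S,g_S\rangle|\le f_S^TH_qf_S+|H_q^{-1/2}g_S|^2 .$$
Apply Lemma 1, with $H_q$ and $\kappa_q$, to the last term. Both $f_{S\setminus i}$ and $M_{S\setminus i}$ are independent of $y_i$. Integrating out $y_i$ thus turns the $i$th summand into
$$\tfrac1m\,f_{S\setminus i}^T\,\Phi\big((1+\kappa_q^{-1})H_q^{-1}+(1+\kappa_q)M_{S\setminus i}\big)f_{S\setminus i}.$$
Each set occurs as $S\setminus i$ at most $m$ times. So $\pm(U+U^*)$ is dominated by the operator that acts in degree $q$ as
$$H_q+(1+\kappa_{q+1}^{-1})\Phi(H_{q+1}^{-1})+(1+\kappa_{q+1})\,q\,\|H_{q+1}^{-1}\|\,\Gamma .$$
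For the first choice take $H_q=(\sigma+\beta q)I$ and $\kappa_q=\sigma/(\beta q)$. For the second take $H_q=Z^{-1}/\sqrt{1-s}+\beta qI$ and $\kappa_q=(1-s)/s$, and use $H_q^{-1}\preceq\sqrt{1-s}\,Z$ and $\|H_q^{-1}\|\le1/(\beta q)$. ∎

To pass from (5) to a Laplace transform, we conjugate by an exponential weight, in the manner of Combes & Thomas (1973). The weight varies with time, which preserves the sharp constant.

**Lemma 3.** *Assume (5). Let $Q$ be deterministic and symmetric, $s\in(0,1)$ and $0<\theta<2s/L$. Then*
$$\log\big\|\mathbb Ee^{\theta(\pm\Delta-Q)}\big\|\le\frac{\theta}{2s}\int_{-s}^s\lambda_{\max}\Big(\frac{A}{\sqrt{1-r^2}}+\frac{\theta G}{2s-\theta L}-Q\Big)dr .$$

*Proof.* For $t\in[0,\theta]$ put $r=s(1-2t/\theta)$ and $\alpha=\sqrt{(1+r)/(1-r)}$. Then
$$c:=\frac{\alpha+\alpha^{-1}}2=\frac1{\sqrt{1-r^2}},\qquad b:=-\frac{\dot\alpha}{\alpha}=\frac{2sc^2}{\theta}>L .$$
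Fix a unit vector $a$ and let $g_t=\alpha^{\mathcal N}e^{t(\pm\Delta-Q)}a$. Since $\alpha^{\mathcal N}U\alpha^{-\mathcal N}=\alpha U$,
$$\dot g_t=\big(\pm(\alpha U+\alpha^{-1}U^*+T)-b\mathcal N-Q\big)g_t .$$
Using (5) with $\beta=(b-L)/c$, we get
$$\frac12\frac d{dt}\|g_t\|^2\le\big\langle g_t,\big(\pm c(U+U^*)-(b-L)\mathcal N-Q\big)g_t\big\rangle\le\lambda_{\max}\Big(cA+\frac{c^2G}{b-L}-Q\Big)\|g_t\|^2 .$$
Here $c^2/(b-L)\le\theta/(2s-\theta L)$. Constants have degree zero, so $g_0=a$ and $\mathbb E\,a^Te^{\theta(\pm\Delta-Q)}a=\langle a,g_\theta\rangle\le\|g_\theta\|$. Integrating the differential inequality finishes the proof. ∎

**Theorem 1.** *(a) We have*
$$\mathbb E\|\hat K-K\|\le\pi\sigma+v\sqrt{2\log2n}+\tfrac12L\log2n .$$
*(b) For deterministic $\Lambda\succ0$ let $D_\Lambda=\sqrt2\max_{|a|=|b|=1}[\Lambda^{1/2}a,b]$. Then*
$$\mathbb P\Big(\|\hat K-K\|>\Big(\sqrt F+\sqrt{D_\Lambda+\tfrac12L\|\Lambda\|}\Big)^2\Big)\le2\operatorname{tr}e^{-\Lambda}.$$

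*Proof.* (a) Use the first choice in Lemma 2 with $\Gamma=v^2I$. In Lemma 3 take $Q=0$ and let $s\to1$. For $0<\theta<2/L$ this gives
$$\mathbb Ee^{\theta\|\Delta\|}\le2n\exp\Big(\pi\sigma\theta+\frac{\theta^2v^2}{2-\theta L}\Big).$$
Apply Jensen's inequality with $1/\theta=L/2+v/\sqrt{2\log2n}$.

(b) Take $F'>F$ and $Z\succ0$ with $Z^{-1}+\Phi(Z)\preceq F'I$. We apply the lemmas to the vectors $\Lambda^{1/2}y_i$. Their error matrix is $\tilde\Delta=\Lambda^{1/2}\Delta\Lambda^{1/2}$, and their squared norms are at most $\ell=L\|\Lambda\|$. Their fourth-moment map satisfies
$$\tilde\Phi(M)=\Lambda^{1/2}\Phi(\Lambda^{1/2}M\Lambda^{1/2})\Lambda^{1/2}\preceq\tfrac12D_\Lambda^2\operatorname{tr}(M)\,\Lambda\qquad(M\succeq0).$$
The second choice in Lemma 2, with the matrix $\Lambda^{-1/2}Z\Lambda^{-1/2}$, yields (5) with $A=F'\Lambda/\sqrt{1-s}$ and $G=D_\Lambda^2\Lambda/(2s)$. Set
$$\theta=\frac{2s}{D_\Lambda+\ell},\qquad Q=\Big(\frac{F'}{1-s}+\frac{D_\Lambda}{2s}\Big)\Lambda,\qquad t=\frac{F'}{1-s}+\frac{D_\Lambda+\ell/2}{s}.$$
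Since $1-r^2\ge1-s$ and $\theta/(2s-\theta\ell)=1/D_\Lambda$, Lemma 3 gives $\|\mathbb Ee^{\theta(\pm\tilde\Delta-Q)}\|\le1$. Now
$$\theta\Lambda^{1/2}(\pm\Delta-tI)\Lambda^{1/2}=\theta(\pm\tilde\Delta-Q)-\Lambda .$$
If $\lambda_{\max}(\pm\Delta)\ge t$, this matrix has a nonnegative eigenvalue, so its exponential has trace at least one. By the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$, the expected trace is at most $\operatorname{tr}e^{-\Lambda}$. Sum over the two signs, minimize $t$ over $s$, and let $F'\downarrow F$. ∎

### 3.2 The Error of Randomized Nonlinear PCA

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all $n$, $m$ and all bounded features,*
$$(1-\varepsilon)\max(F,D)-C_\varepsilon\rho\le\mathbb E\|\hat K-K\|\le(1+\varepsilon)(\sqrt F+\sqrt D)^2+C_\varepsilon\rho .$$
*In particular, along any sequence of instances with $\rho+\min(F,D)=o(\max(F,D))$,*
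$$\mathbb E\|\hat K-K\|=(1+o(1))\max(F,D).$$

*Proof.* We may assume $\varepsilon<1/4$, and it suffices to prove the bounds with $C\varepsilon$ in place of $\varepsilon$.

**Step 1: the upper bound.** We build $\Lambda$ from nested subspaces, adapting the layering of Latała et al. (2018). Fix an integer $h\ge10/\varepsilon^2$. Put $\eta=h^{-2}$, $p_j=(1+\eta)^jp_0$ for $j\ge-1$, and $k_j=\lceil e^{p_j}\rceil$. The number $p_0$ will be large, depending only on $h$.

Let $J$ be the first $j\ge0$ with $k_j>n$. Set $V_{-1}=0$ and $V_J=\mathbb R^n$, and write $P_j$ for the projection onto $V_j$. For $0\le j<J$, let $V_j$ be spanned by $V_{j-1}$, a subspace attaining $v_{k_j}$, and the top $k_j-1$ eigenvectors of $\Phi(P_{j-1})$. For large $p_0$, induction gives $\dim V_j\le3e^{p_j}$ for all $j\le J$.

With $D'=\max(D,v\sqrt{2p_0})$, the construction ensures
$$[a,b]\le\frac{D'}{\sqrt{2p_{j-1}}}|a||b|\qquad(a,b\perp V_{j-1},\ j\ge0),\tag{6}$$
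$$[a,b]^2\le3\sigma^2e^{-\eta p_{j-2}}|a|^2|b|^2\qquad(a\perp V_{j-1},\ b\in V_{j-2},\ j\ge2).\tag{7}$$
For (7), note that $[a,b]^2\le|b|^2a^T\Phi(P_{j-2})a$, and that the $k_{j-1}$th eigenvalue of $\Phi(P_{j-2})$ is at most $\sigma^2\dim V_{j-2}/k_{j-1}$.

Define $\Lambda=\sum_{j=0}^Jp_{j+1}(P_j-P_{j-1})$. For large $p_0$,
$$\operatorname{tr}e^{-\Lambda}\le3\sum_{j\ge0}e^{-\eta p_j}\le\tfrac14,\qquad\|\Lambda\|\le4\max(p_0,\log n).$$

To bound $D_\Lambda$, take unit vectors $a,b$, with components $a_j,b_j$ in the range of $P_j-P_{j-1}$. Cut $\{0,\dots,J\}$ into intervals after each index in one residue class modulo $h$. Expand $\langle y,\Lambda^{1/2}a\rangle\langle y,b\rangle$ over pairs $(j,l)$ and use the triangle inequality. The contributions to $[\Lambda^{1/2}a,b]$ are of three kinds.

* *Pairs in the same interval.* Apply (6) to each whole interval and sum by Cauchy–Schwarz. The total is at most $(1+\eta)^{(h+1)/2}D'/\sqrt2$.
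* *Adjacent pairs separated by a cut.* By (6) and $(1+\eta)^3\le2$, each contributes at most $D'|a_j||b_l|$. These bounds sum to at most $2D'$ over all adjacent pairs. Each pair is cut by exactly one residue class, so some class gives at most $2D'/h$.
* *All other pairs.* By (7), these give at most $\sigma\sum_{j\ge2}2j\sqrt{3p_{j+1}}\,e^{-\eta p_{j-2}/2}$, which is at most $\sigma/h$ for large $p_0$.

Hence $D_\Lambda\le(1+5/h)D'+2\sigma/h$. By (2), $D_\Lambda+\frac12L\|\Lambda\|\le D+\delta$, where $\delta=5(F+D)/h+C_h\rho$. Theorem 1(b) shows that with probability at least $1/2$,
$$\|\Delta\|\le(\sqrt F+\sqrt D+\sqrt\delta)^2\le(1+\varepsilon)(\sqrt F+\sqrt D)^2+2\delta/\varepsilon .$$
By (4), $\mu$ exceeds the right side by at most $C(v+L+\sqrt{L\mu})\le\varepsilon\mu+C_\varepsilon\rho$. Since $2\delta/\varepsilon\le\varepsilon(F+D)+C_\varepsilon\rho$, the upper bound follows.

**Step 2: $\mu\ge(1-\varepsilon)F-C_\varepsilon(v+L)$.** Suppose no constant works. After rescaling, there is a sequence of instances with $\sigma=1$, $v+L\to0$ and $\mu\le F-\varepsilon\le2$. By (4), $\mathbb E\|\Delta\|^k=\mu^k+o(1)$ for each $k$. We claim that $M_k=\mathbb E\Delta^k$ satisfies, in operator norm and for each fixed $k\ge1$,
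$$M_k=\sum_{j+l=k-2}\Phi(M_j)M_l+o(1).\tag{8}$$
This is an approximate Schwinger–Dyson equation, as in Haagerup & Thorbjørnsen (2005).

Let $Y=\Delta-\Delta_1$. Exchangeability and independence give
$$M_k=m\,\mathbb E\Delta_1(\Delta^{k-1}-Y^{k-1})=m\sum_{j+l=k-2}\mathbb E\,\Delta_1\Delta^j\Delta_1Y^l .$$
We have $m\mathbb E\Delta_1^2\preceq I$ and, once $L\le1$, $\|\Delta^j-Y^j\|\le jL(1+\|Y\|)^j$. By Cauchy–Schwarz conditionally on $Y$, replacing $\Delta^j$ by $Y^j$ costs $O(L)$. Next,
$$m\,\mathbb E_1[\Delta_1Y^j\Delta_1]=\Phi(Y^j)-KY^jK/m,$$
and the last term costs $O(v^2)$ by (2).

It remains to replace $\Phi(Y^j)$ by its mean. For symmetric $M$, unit $a$ and $\hat y=y/|y|$, Cauchy–Schwarz gives
$$|\Phi(M)a|^2\le m\,\mathbb E\big[(\hat y^TM\hat y)^2|y|^2\langle y,a\rangle^2\big].$$
Together with the Efron–Stein inequality, this yields
$$\mathbb E|\Phi(Y^j-\mathbb EY^j)a|^2\le\sup_{|u|=1}\operatorname{Var}(u^TY^ju)\le\sup_{|u|=1}m\,\mathbb E\big(u^T(Y^j-Y'^j)u\big)^2,$$
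where $Y'=Y-\Delta_2$. Expand $(Y'+\Delta_2)^j$. A word with one factor $\Delta_2$ contributes $O(v^2)$, because $m\mathbb E(b^T\Delta_2b')^2\le v^2|b|^2|b'|^2$ for fixed $b,b'$. A word with more such factors contributes $O(L^2)$, because $\|\Delta_2\|\le L$ and $m\mathbb E|\Delta_2b|^2\le|b|^2$. Finally $\mathbb EY^j=M_j+O(L)$, which proves (8).

Put $\lambda=F-\varepsilon/2\in[\frac12,2]$, so that $\mu/\lambda\le1-\varepsilon/4$. For even $q$ let $Z=\sum_{k=0}^q\lambda^{-k-1}M_k$. Since $\sum_{k=0}^qt^k\ge\frac12$ for all real $t$, we have $Z\succeq I/4$. By (8),
$$\|(\lambda I-\Phi(Z))Z-I\|\le4\sum_{k\ge q-1}(k+1)(1-\varepsilon/4)^k+o(1).$$
For a large fixed $q$, this is eventually below $\varepsilon/8$. Multiplying by $Z^{-1}$ gives $\|Z^{-1}+\Phi(Z)\|<\lambda+\varepsilon/2=F$, a contradiction.

**Step 3: $\mu\ge(1-4\varepsilon)D-C_\varepsilon\rho$.** Let $k$ attain $D$. By Step 2 we may assume $D\ge F\ge\sigma$, so $k\ge2$. We may also assume $L\log k\le\varepsilon D$, since otherwise $D\le\rho/\varepsilon$.

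Choose orthonormal $a_1,\dots,a_k$ successively with $[a_j,a_j]\ge v_k$. Put $f_j=t_j\langle y,a_j\rangle^2$, with $t_j\in(0,1]$ chosen so that $m\mathbb Ef_j^2=v_k^2$. For each $j$,
$$\sum_lm\,\mathbb Ef_jf_l\le\sigma^2\le2v_k^2\log k .$$
So at most $2\varepsilon^{-1}\log k$ indices $l$, including $j$, have $m\mathbb Ef_jf_l>\varepsilon v_k^2$. Also, at least $\varepsilon k/2$ of the numbers $\sqrt m\,\mathbb Ef_j\in[0,v_k]$ lie in one interval of length $\varepsilon v_k$. Greedy selection among these indices gives a set $\mathcal I$ of size at least $\varepsilon^2k/(4\log k)$ on which $\xi_j=t_ja_j^T\Delta a_j$ satisfy
$$\mathbb E(\xi_j-\xi_l)^2\ge(2-2\varepsilon-\varepsilon^2)v_k^2\qquad(j\ne l).$$

Let $(g_j)_{j\in\mathcal I}$ be centered Gaussian with the same covariance. The expected maximum of $N$ independent standard normals is $(1+o(1))\sqrt{2\log N}$. The Sudakov–Fernique comparison therefore gives
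$$\mathbb E\max_jg_j\ge(1-3\varepsilon)D-C_\varepsilon v .$$

We transfer this to $\xi$ by Lindeberg replacement in a smoothed maximum, as in Chernozhukov et al. (2013). Let $\beta=\log k/(\varepsilon D)$, so that $\beta L\le1$. The function $\psi(x)=\beta^{-1}\log\sum_je^{\beta x_j}$ lies between $\max_jx_j$ and $\max_jx_j+\varepsilon D$. Write $\pi_j=\partial_j\psi(x)$. The third derivative of $\psi(x+t\zeta)$ in $t$ is $\beta^2$ times a third central moment. Jensen's inequality for the normalizing sum bounds its absolute value by
$$8\beta^2\sum_j\pi_j|\zeta_j|^3\exp\Big(\beta t\Big(\zeta_j-\sum_l\pi_l\zeta_l\Big)\Big).$$

Each of the $m$ independent summands of $\xi$ has coordinates bounded by $L$, with variances at most $\min(L^2,v_k^2/m)$. If $\zeta$ is such a summand or its Gaussian counterpart, the display has expectation at most $C\beta^2Lv_k^2/m$ for $t\in[0,1]$. Replacing the summands one at a time thus changes $\mathbb E\psi$ by at most $C\beta^2Lv_k^2\le C\varepsilon^{-2}L\log k$. Since $\|\Delta\|\ge\max_j\xi_j$, the claim follows. ∎

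For Fourier features, (3) shows that $L\log2n=o(F)$ once $m\gg(n/\|K\|)\log^2n$. For smaller $m$ the theorem remains valid, but the remainder may dominate.

**Extension to Spectral Approximation.** Theorems 1 and 2 also apply to the vectors $(K+\gamma I)^{-1/2}y_i$, with $L=2n/(\gamma m)$. They then describe the regularized error $\|(K+\gamma I)^{-1/2}\Delta(K+\gamma I)^{-1/2}\|$ studied by Avron et al. (2017).

## 4 Canonical Correlation Analysis (CCA)

For two views with kernel matrices $K_x,K_y$ and regularizers $\gamma_x,\gamma_y>0$, kernel CCA diagonalizes
$$\Omega=\begin{pmatrix}0&(K_x+\gamma_xI)^{-1}K_y\\(K_y+\gamma_yI)^{-1}K_x&0\end{pmatrix}.$$
RCCA uses the matrix $\hat\Omega$ built from $m_x$ and $m_y$ independent Fourier features. Put $\gamma=\min(\gamma_x,\gamma_y)$ and $m=\min(m_x,m_y)$. Theorem 4 of Lopez-Paz et al. (2014) asserts that
$$\mathbb E\|\hat\Omega-\Omega\|\le\frac1\gamma\Big(\sqrt{\frac{3n^2\log2n}m}+\frac{2n\log2n}m\Big).\tag{9}$$
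Its proof applies the Bernstein inequality to summands that share the factor $(\hat K_x+\gamma_xI)^{-1}$ and so are dependent. The correct rate is the following.

**Theorem 3.** *For all kernels and data as in Section 2,*
$$\mathbb E\|\hat\Omega-\Omega\|\le\frac n{\gamma\sqrt m}\Big(3+\sqrt{\frac{2n}\gamma}\Big).$$
*Conversely, let $n$ be even, $\gamma_x=\gamma_y=\gamma\le n$ and $m_x=m_y=m\ge n/\gamma$. Then there is an instance with $\mathbb E\|\hat\Omega-\Omega\|\ge c\,(n/\gamma)^{3/2}/\sqrt m$.*

*Proof.* Let $A=(K_x+\gamma_xI)^{-1}$ and $\hat A=(\hat K_x+\gamma_xI)^{-1}$. The upper block of $\hat\Omega-\Omega$ equals
$$\hat A(\hat K_y-K_y)-\hat A(\hat K_x-K_x)AK_y .$$
We have $\|\hat A\|\le1/\gamma$ and $\mathbb E\|\hat K_y-K_y\|_{\rm HS}^2\le\mathbb E|z|^4/m\le2n^2/m$. Since $\|AK_xA\|\le1/(4\gamma)$,
$$\mathbb E\|(\hat K_x-K_x)AK_y\|_{\rm HS}^2\le\frac{2n}m\operatorname{tr}(K_yAK_xAK_y)\le\frac{n^3}{2\gamma m}.$$
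Adding the resulting bounds for both blocks proves the first claim.

For the second, use the data $1,\dots,n$ in both views. Take the kernels $1-p+p\cos\pi t$ and $\cos\pi t$, where $p=\gamma/n$. The vector $a=((-1)^j)_j$ satisfies
$$K_xa=\gamma a,\qquad K_ya=na,\qquad\hat K_xa=\gamma(1+\xi)a,\qquad\hat K_ya=n\zeta a .$$
Here $1+\xi=(mp)^{-1}\sum_i2\cos^2(b_i)\mathbf 1\{w_i\ne0\}$, and $\zeta$ has mean one and is independent of $\xi$. Jensen's inequality in $\zeta$ gives
$$\mathbb E\|\hat\Omega-\Omega\|\ge\frac n\gamma\,\mathbb E\Big|\frac\zeta{2+\xi}-\frac12\Big|\ge\frac n{2\gamma}\,\mathbb E\frac{|\xi|}{2+|\xi|}.$$
The variance $\nu$ of $\xi$ lies between $1/(2mp)$ and $3/(2mp)$, so $\nu\le3/2$. Its centered summands are bounded by $2/(mp)\le\sqrt{8\nu}$, so $\mathbb E\xi^4\le11\nu^2$. The Paley–Zygmund inequality gives $\mathbb P(|\xi|\ge\sqrt\nu/2)\ge1/20$, which proves the claim. ∎

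For $\gamma=1$ and $m=n$, this instance has error at least $cn$, while the right side of (9) is $O(\sqrt{n\log n})$. So (9) is false.

## 5 Examples

### 5.1 Two Instances with the Same Kernel Matrix

In both instances $K=I$, $n\to\infty$ and $m\gg n\log^2n$.

First let $x_j$ be the standard basis of $\mathbb R^n$, with $w$ uniform on $[-\pi,\pi]^n$. The coordinates of $z$ are independent, so $v^2\le3/m$ and $m\Phi(I)=(n+\frac12)I$. Taking traces in the definition of $F$ gives $F=2\sigma$. Theorem 2 yields $\mu\sim2\sqrt{n/m}$.

Next let $x_j$ run over $\{0,1\}^d$, with $w$ uniform on $\{0,\pi\}^d$ times a random sign. Then $z$ is $\sqrt2\cos b$ times a uniformly chosen Walsh vector, and $\sigma^2=v^2=3n/(2m)$. Every subspace of dimension $o(n)$ is almost orthogonal to some Walsh vector, so $v_k\sim v$ for $k=o(n)$. Theorem 2 yields $\mu\sim\sqrt{3n\log n/m}$. In particular, the constant $\sqrt2$ in Theorem 1(a) is optimal.

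### 5.2 The Gaussian Kernel on Gaussian Data

**Theorem 4.** *Fix $d$. Let the data be i.i.d. $N(0,I_d)$ and let the kernel be $\exp(-|x-x'|^2/2h^2)$. There is a function $n_0(h)$ such that, if $h\to0$, $n\ge n_0(h)$ and $m\ge h^{-d}\log^2n$, then in probability over the data*
$$\mathbb E\|\hat K-K\|=(1+o(1))\Big(\frac23\Big)^{3d/4}n\sqrt{\frac{3d\,h^d\log(1/h)}{2m}} .$$

*Proof.* Let $g$ be the data density and $p$ the spectral density, so that $p\le p(0)=(h^2/2\pi)^{d/2}$. Define
$$R\varphi(w)=\int\varphi(x)\sqrt{g(x)}\,e^{\mathrm iw^Tx}dx,\qquad c_k=\inf_{\dim V<k}\ \sup_{\varphi\perp V,\ \|\varphi\|_2=1}\int|R\varphi|^4p,$$
where $\varphi$ is real in the definition of $c_k$.

*Reduction to $c_k$.* Fix $h$ and put $R_na=\hat a/\sqrt n$. Regard $R$ and $R_n$ as maps into $L^2(p)$, viewed as a real Hilbert space. The law of large numbers gives $R_nR_n^*\to RR^*$ in norm, so their square roots converge too. By polar decomposition, replacing $R_n,R$ by these square roots leaves the minimax values unchanged. The square roots map the unit ball to functions bounded by one, so they also converge as maps into $L^4(p)$. By (3), for each $k$,
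$$mv_k^2/n^2\to\tfrac32c_k,\qquad\|K\|/n\to\|R\|^2\le h^d,$$
where the last inequality is Plancherel's.

Hence, for $n_0(h)$ large enough, $F+\rho=O(n\sqrt{h^d/m})$. Also, by (3),
$$mv_k^2\le\tfrac32n\lambda_k(K)\le\tfrac32n^2/k .$$
So the indices $k\ge h^{-d}\log(1/h)$ contribute only $O(n\sqrt{h^d/m})$ to $D$. For each $h$ this leaves finitely many $k$, and it suffices to estimate $c_k$.

*Upper bound on $c_k$.* We can write $R\varphi=\chi*\hat\varphi$, where $\chi$ is Gaussian and $\hat\varphi$ is the unitary Fourier transform. Young's inequality $L^{4/3}*L^2\subset L^4$ attains its sharp constant on matched Gaussians (Beckner, 1975). The maximum of $\int|R\varphi|^4dw$ over complex unit $\varphi$ is therefore attained at $\varphi_0=\pi^{-d/4}e^{-|x|^2/2}$. It equals
$$A=(2\pi)^{d/2}(2/3)^{3d/2}.$$
In particular $c_1\le Ap(0)$.

Now let $\varphi$ be a real unit function, $u$ a unit vector and $\varepsilon>0$. As $|\hat\varphi|$ is even, the restrictions of $\hat\varphi$ to the half-spaces $\pm u^Tw>0$ have squared norm $1/2$. After convolution with $\chi$, each has fourth-power integral at most $A/4$. On $\{\pm u^Tw>r\}$, the opposite half has $L^4$ norm at most $\|\chi\mathbf 1_{|w|>r}\|_{4/3}$. For large $r$, uniformly in $\varphi$ and $u$, we get
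$$\int_{|u^Tw|>r}|R\varphi|^4\le(\tfrac12+\varepsilon)A .$$

For large $r'$, averaging over $u$ shows that for some $u$ the region $\{|u^Tw|\le r,\ |w|>r'\}$ contributes at most $\varepsilon A$. By Arzelà–Ascoli, $R$ is compact into $L^4(\{|w|\le r'\})$. So this ball contributes at most $\varepsilon A$ when $\varphi$ is orthogonal to a fixed finite-dimensional subspace. Thus $c_k\le(\frac12+3\varepsilon)Ap(0)$ for all $k\ge k_0(\varepsilon)$, uniformly in $h$.

*Lower bound on $c_k$.* Let $t=\log(1/h)$, and consider the $N$ functions
$$\varphi_\omega=\sqrt2\,\varphi_0\cos(\omega^Tx),\qquad\omega\in t\{1,\dots,\lfloor1/(ht^2)\rfloor\}^d .$$
Their Gram matrix has entries $e^{-|\omega-\omega'|^2/4}+e^{-|\omega+\omega'|^2/4}$, so it is $I+o(1)$ in norm. Each $R\varphi_\omega$ is the sum of the translates of $R\varphi_0/\sqrt2$ by $\pm\omega$. Since $|\omega|\to\infty$ and $h|\omega|\to0$,
$$\int|R\varphi_\omega|^4p=(\tfrac12+o(1))Ap(0).$$
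If $\dim V<k=\lfloor N/t\rfloor$, some $\varphi_\omega$ has projection of norm $o(1)$ on $V$. Subtracting this projection and using $c_1\le Ap(0)$ gives $c_k\ge(\frac12-o(1))Ap(0)$. Here $\log k\sim d\log(1/h)$.

Together, the two bounds give $D^2\sim\frac32Ap(0)\,d\log(1/h)\,n^2/m$. Then $F+\rho=o(D)$, and Theorem 2 completes the proof. ∎
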